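# Minimum Bitrate Neuromorphic Encoding with Pixel Arrays and Broadcast Feedback: Sharp Asymptotics for Well-Conditioned Gauss–Markov Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the tracking of an $n$-dimensional continuous-time Gauss–Markov process with nondegenerate noise by $M$ event-based pixels. Each pixel sees one linear functional of the state and hears all past packets. Randomness is shared, and silence and timing are free. The lower bound of Cuvelier, Ogden and Tanaka, built on the information-distortion function $\mathcal I(D)$, vanishes as the clock is refined. We prove a converse that does not depend on the clock, and we match it. Suppose that the drift, the noise gain and its inverse have bounded norms, and that $D$ and $\mathcal I(D)$, in nats, are of order $n$. Then the minimum bitrate over all arrays and protocols is $(1+o(1))\,\mathcal I(D)/\ln(M/n)$ as $M/n\to\infty$ with $\ln M=o(n)$. A threshold network with a linear decoder attains it. Without the conditioning assumptions, $n$ suitably chosen pixels achieve $2\mathcal I(D)$. For a fixed camera viewing a Wiener scene with any nonsingular spatial covariance, we determine the minimum bitrate up to a logarithmic factor.

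## I. Introduction

An event camera has no central encoder. Each pixel watches one number and transmits only occasionally. The packets are short, but the receiver also learns when they were sent, which pixels sent them, and which pixels were silent. How many events are needed to track a scene to a given accuracy?

Cuvelier, Ogden and Tanaka [1] posed this rate-distortion problem for a single encoder that observes a vector Gauss–Markov process. For clock period $\tau$, they bounded the bitrate below by $\tau^{-1}\theta^{-1}(\tau\mathcal I^c(D))$. Here $\mathcal I^c$ is the continuous-time information-distortion function, which is computed by a semidefinite program, and $\theta(x)=x+(1+x)\log_2(1+x)-x\log_2x$. They observed that the bound vanishes as $\tau\to0$ and asked for tighter ones. The obstacle is that a timestamp can have arbitrarily large entropy.

We show that for pixel arrays their semidefinite program nevertheless determines the answer. A timestamp can describe one pixel's observations perfectly, but those observations concern only one direction of the state. For well-conditioned sources and redundant arrays, the main value of an event lies in *which* pixel fired. That is worth about $\ln(M/n)$ nats, however fine the clock.

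### A. Related work

Åström and Bernhardsson [2] showed that threshold sampling can outperform periodic sampling. Guo and Kostina [3], [4] proved that one-bit sign-of-innovation (SOI) codes are optimal for a class of scalar Markov processes. For vector sources and a single encoder, real-valued event sampling is studied in [5], [6], and quantized schemes for planar Wiener processes in [7].

The semidefinite program used here appears in [8] and [1]. Rate lower bounds for multi-sensor control appear in [9], but a bound on information rate does not by itself bound the number of events. The events needed to recover finite-dimensional signal classes exactly are counted in [10]. To our knowledge, no clock-independent rate-distortion converse was known for event-based arrays observing a coupled Gauss–Markov source.

Our encoder is a clocked version of the spike-coding network of Boerlin, Machens and Denève [11], whose polytope geometry is described in [12]. We contribute its design from the semidefinite program and the proof of its optimality. The logarithmic value of a redundant dictionary is familiar from static sparse approximation [13].

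The converse borrows four ideas: reconstruction from a selected subset, as in sample compression [14]; the entropy bound on selection bias [15]; the volume growth behind the data-rate theorem [16]; and risk-sensitive Gaussian filtering [17].

### B. Our Contributions

1. For well-conditioned sources with $D$ and $\mathcal I(D)$ of order $n$, we find the minimum bitrate of an optimally designed array, including its leading constant, when $1\ll\ln(M/n)\ll n$ (Theorem 1). The converse covers arbitrary triggers, packets, clocks and decoders.
2. For every source with nondegenerate noise, we give an $n$-pixel analogue of the Åström–Bernhardsson scheme with bitrate at most $2\mathcal I(D)$ (Theorem 2).
3. For a prescribed camera, we bound the minimum bitrate above and below with no assumption on the condition number of the noise (Theorem 3). This holds at every distortion for Wiener sources, and at small distortion otherwise.

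### C. Notation

We write $\|\cdot\|$ for Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. The length of a binary string $a$ is $\ell(a)$, with $\ell(\emptyset)=0$. Lengths are in bits, while entropy and $\mathcal I$ are in nats. The constant in $O_\kappa(\cdot)$ depends only on $\kappa$.

## II. System Model and Problem Formulation

The source is
$$dx_t=Ax_t\,dt+B\,dw_t,\qquad x_0\sim\mathcal N(0,\Sigma_0),\tag{1}$$
where $w$ is a standard Brownian motion in $\mathbb R^n$ independent of $x_0$, and $W=BB^\top\succ0$. Without loss of generality $B=W^{1/2}$. We do not require $A$ to be Hurwitz.

An *array* is a matrix $C\in\mathbb R^{M\times n}$ with $M\ge n$ and rows $c_i^\top$. Zero rows are allowed, so additional pixels never hurt. A *protocol* consists of a clock period $\tau>0$ and measurable maps that produce, at tick $k$, the packets
$$a_i(k)=f_{i,k}\big(c_i^\top x_0,\dots,c_i^\top x_{k\tau},\ a(0{:}k-1),\ U\big)\in\{0,1\}^*.\tag{2}$$
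Here $a(0{:}k-1)$ collects the earlier packets of all pixels, and $U$ is shared randomness independent of the source. A nonempty packet is an *event*. Let $\mathcal F_t$ be generated by $U$, $x_0$ and $w_{[0,t]}$.

The decoder forms $\hat x_t=\mathbb E[x_t\mid a(0{:}\lfloor t/\tau\rfloor),U]$. The bitrate, event rate and distortion are
$$R=\limsup_{T\to\infty}\frac1T\sum_{k\tau\le T}\sum_i\mathbb E\,\ell(a_i(k)),\qquad F=\limsup_{T\to\infty}\frac1T\sum_{k\tau\le T}\sum_i\mathbb P[a_i(k)\ne\emptyset],$$
$$\Delta=\limsup_{T\to\infty}\frac1T\int_0^T\mathbb E\|x_t-\hat x_t\|^2dt .$$
Define
$$\mathcal L_C(D)=\lim_{\varepsilon\downarrow0}\ \inf\{R:\ \text{protocols for }C\text{ with }\Delta\le D+\varepsilon\},\qquad \mathcal L_M(D)=\inf_{C\in\mathbb R^{M\times n}}\mathcal L_C(D).\tag{3}$$
Define $\mathcal E_C(D)$ and $\mathcal E_M(D)$ in the same way with $F$ in place of $R$. Since $F\le R$, we have $\mathcal E\le\mathcal L$.

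Our lower bounds concern $F$. They hold for every $\tau$ and remain valid for real-valued packets. They also cover arrays without feedback, and sensor noise independent of the source, which can be included in $U$.

Our upper bounds concern $R$ and are approached for all sufficiently small $\tau$. In our schemes, $U$ selects the only pixel allowed to transmit at each tick. The pixels can therefore share the single channel of [1] without sending addresses.

## III. Main Results

For $D>0$ let
$$\mathcal I(D)=\min\Big\{\operatorname{Tr}A+\tfrac12\operatorname{Tr}(WX^{-1}):\ X\succ0,\ AX+XA^\top+W\succeq0,\ \operatorname{Tr}X\le D\Big\}.\tag{4}$$
For Hurwitz $A$, this equals $(\ln2)\,\mathcal I^c(D)$ by [1, Lemma 1]. Throughout, put
$$L=\ln(M/n).$$
Call $(A,B,D)$ *$\kappa$-regular* if $\|A\|,\|B\|,\|B^{-1}\|\le\kappa$ and $n/\kappa\le D\le\kappa n$. The matrix $A$ need not be normal or commute with $B$.

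**Theorem 1.** *For each $\kappa\ge1$ there is a constant $\alpha_\kappa$ such that, for all $\kappa$-regular $(A,B,D)$ and all $M$ with $1\le L\le n$,*
$$\mathcal I(D)-\frac{\alpha_\kappa n}{L^{1/7}}\ \le\ L\,\mathcal E_M(D)\ \le\ L\,\mathcal L_M(D)\ \le\ \mathcal I(D)+\alpha_\kappa n\Big(\frac{\ln(2L)}L+\Big(\frac Ln\Big)^{1/3}\Big).\tag{5}$$
*Suppose also that $\mathcal I(D)\ge n/\kappa$. Then both $\mathcal E_M(D)$ and $\mathcal L_M(D)$ equal*
$$(1+o(1))\,\frac{\mathcal I(D)}{\ln(M/n)}\qquad\text{as }L\to\infty\text{ and }L/n\to0,$$
*and for all $0\le L\le n$ both are within a factor depending only on $\kappa$ of $\mathcal I(D)/(1+L)$.*

In the units of [1], the limit is $\mathcal I^c(D)/\log_2(M/n)$. For comparison, the argument of [1] applied to $M$ wires gives the bound $(M/\tau)\,\theta^{-1}(\tau\mathcal I^c(D)/M)$, which behaves like $\mathcal I(D)/\ln\big(M/(\tau\mathcal I(D))\big)$ for small $\tau$. Theorem 1 replaces the vanishing quantity $\tau\mathcal I(D)$ by $n$ and shows that the result is tight.

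The next bound needs no regularity assumption.

**Theorem 2.** *For every $A$, every $W\succ0$ and every $D>0$, we have $\mathcal L_n(D)\le2\,\mathcal I(D)$.*

In a camera, the array is prescribed and the scene may be badly conditioned. Let $\sigma_1\ge\dots\ge\sigma_n>0$ be the eigenvalues of $B$, and set
$$\sigma=\sum_j\sigma_j,\qquad r=\min\Big\{k:\sum_{j\le k}\sigma_j\ge\sigma/2\Big\},\qquad\eta=\frac{D\,\|B^{-1}A\|}{\sigma}.$$

**Theorem 3.** *There is an absolute constant $\alpha>0$ such that the following holds whenever $\eta\le1/200$, and in particular whenever $A=0$. Every array satisfies*
$$\mathcal E_C(D)\ge\frac{\alpha\,\mathcal I(D)}{\ln(2M/r)}.\tag{6}$$
*Every array with $C^\top C=I$, including the camera $C=I$, satisfies $\mathcal L_C(D)\le2.1\,\mathcal I(D)$.*

## IV. Derivation of the Main Results

### A. Two consequences of the semidefinite program

The minimum in (4) is attained, because the feasible set is bounded and the objective diverges at singular $X$. Let $X$ be a minimizer and $\Gamma=AX+XA^\top+W$. Then $\mathcal I(D)=\frac12\operatorname{Tr}(X^{-1}\Gamma)\ge0$.

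If $\mathcal I(D)=0$, then $\Gamma=0$. In that case $A$ is Hurwitz with stationary covariance $X$, silence achieves distortion $\operatorname{Tr}X\le D$, and all three theorems are trivial. We assume from now on that $\mathcal I(D)>0$.

Write $G(\Lambda)=I+\Lambda A+A^\top\Lambda$. Part (a) of the next lemma will be used in the converse, and part (b) in the encoder.

**Lemma 1.** *(a) There exist a matrix $K$, a matrix $Z\succeq0$ and a number $\mu>0$ with*
$$K^\top K+ZA+A^\top Z=\mu I,\qquad\mu D+\operatorname{Tr}(ZW)=\operatorname{Tr}(BK)=2\mathcal I(D)-2\operatorname{Tr}A.\tag{7}$$
*(b) There exists $\Lambda\succ0$ with*
$$G(\Lambda)\succeq0,\qquad\operatorname{Tr}(\Lambda W)=D,\qquad\operatorname{Tr}\big(\Lambda^{-1}G(\Lambda)\big)=\operatorname{Tr}\Lambda^{-1}+2\operatorname{Tr}A=2\mathcal I(D).\tag{8}$$

*Proof.* Small multiples of $I$ are strictly feasible in (4). The Karush–Kuhn–Tucker conditions therefore give $Z\succeq0$ and $\mu\ge0$ with
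$$X^{-1}WX^{-1}+ZA+A^\top Z=\mu I,\qquad Z\Gamma=0,\qquad\mu\operatorname{Tr}X=\mu D.$$
Multiplying the first identity by $X$ and taking traces gives $\operatorname{Tr}(WX^{-1})=\mu D+\operatorname{Tr}(ZW)$. Thus (7) holds with $K=BX^{-1}$.

Put $V=X^{-1}-Z$ and $Q=X^{-1}\Gamma X^{-1}$, so that $Q\succeq0$ and $Q\neq0$. The same identities give
$$VA+A^\top V+\mu I=Q,\qquad VXQ=Q,\qquad\operatorname{Tr}(VW)=\mu D.$$
The matrix $A_0=A-XQ$ is Hurwitz, because $A_0X+XA_0^\top=-W-\Gamma\prec0$. Also $VA_0+A_0^\top V=-Q-\mu I$. By Lyapunov's theorem, $V$ is positive semidefinite and nonzero. Hence $\mu D=\operatorname{Tr}(VW)>0$, and then the same theorem gives $V\succ0$.

Take $\Lambda=V/\mu$. Then $G(\Lambda)=Q/\mu$ and $\operatorname{Tr}(\Lambda^{-1}G(\Lambda))=\operatorname{Tr}(V^{-1}Q)=\operatorname{Tr}(XQ)=2\mathcal I(D)$. ∎

We record two estimates of $\mathcal I(D)$. In the $\kappa$-regular case, $\rho I$ with $\rho=1/(2\kappa^3)$ is feasible in (4), so
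$$\mathcal I(D)=O_\kappa(n).\tag{9}$$
Next suppose $\eta\le1/2$. By Cauchy–Schwarz, $\operatorname{Tr}(WX^{-1})\operatorname{Tr}X\ge\sigma^2$, with equality at $X=(D/\sigma)B$. This matrix is feasible, since for it $B^{-1}\Gamma B^{-1}\succeq(1-2\eta)I$. Moreover $|\operatorname{Tr}A|\le\sigma\|B^{-1}A\|=\eta\sigma^2/D$. Therefore
$$(1-2\eta)\frac{\sigma^2}{2D}\le\mathcal I(D)\le(1+2\eta)\frac{\sigma^2}{2D}.\tag{10}$$

### B. A threshold network and the upper bounds

All three upper bounds follow from one geometric condition on the array.

**Proposition 1.** *Let $\Lambda\succ0$ satisfy $\operatorname{Tr}(\Lambda W)\le D$, and let $\gamma>0$ satisfy*
$$e^\top G(\Lambda)e\le\gamma\max_{i:\,c_i\neq0}\frac{(c_i^\top e)^2}{c_i^\top\Lambda^{-1}c_i}\qquad\text{for all }e\in\mathbb R^n.\tag{11}$$
*Then $\mathcal L_C(D)\le\gamma$.*

*Proof.* Discard zero rows and rescale the others so that $c_i^\top\Lambda^{-1}c_i=1$. Fix a threshold $d>0$. All parties maintain an estimate $\check x_t$ that starts at $0$ and obeys $d\check x_t=A\check x_t\,dt$ between ticks. In this proof, $e_t=x_t-\check x_t$.

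At each tick $k\ge1$, the shared randomness selects a fresh uniform pixel $i$. This pixel computes $u=c_i^\top e_{k\tau-}$ and $m=\lfloor|u|/d\rfloor$, and sends $m$ copies of the sign bit of $u$. Everyone then adds $\operatorname{sgn}(u)\,md\,\Lambda^{-1}c_i$ to $\check x$.

The update lowers $e^\top\Lambda e$ by $\delta_k=2md|u|-m^2d^2\ge md|u|$. Thus $\delta_k\ge d^2m$. Also $u^2\le d^2+2\delta_k$, because $md\ge|u|/2$ when $m\ge1$. A pixel attaining the maximum in (11) is selected with probability at least $1/M$. With $X_t=\mathbb E\,e_te_t^\top$, we obtain
$$\operatorname{Tr}(G(\Lambda)X_{k\tau-})\le\gamma d^2+2M\gamma\,\mathbb E\delta_k .$$

Between ticks, $\dot X_t=AX_t+X_tA^\top+W$, so
$$\tfrac d{dt}\operatorname{Tr}(\Lambda X_t)+\operatorname{Tr}X_t\le\operatorname{Tr}(G(\Lambda)X_t)+D.$$
For $t\in[(k-1)\tau,k\tau)$, replacing $X_t$ by $X_{k\tau-}$ on the right changes it by at most $O(\tau)(1+\operatorname{Tr}X_t)$. Integrating over this interval and including the update gives
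$$\operatorname{Tr}\Lambda\big(X_{k\tau}-X_{(k-1)\tau}\big)+(1-\varepsilon)\Big(\mathbb E\delta_k+\int_{(k-1)\tau}^{k\tau}\operatorname{Tr}X_t\,dt\Big)\le\tau(\gamma d^2+D+\varepsilon).\tag{12}$$
Here $0<\varepsilon=O(\tau)$ does not depend on $d$ or on the initial law. Take $\tau$ small enough that $\varepsilon<1$.

Applied from a deterministic initial error, (12) is a geometric drift condition for the Markov chain $(e_{k\tau})$, with Lyapunov function $e^\top\Lambda e$. For initial errors in any fixed ball, the Gaussian laws of $e_{\tau-}$ dominate a common nonzero measure, and hence so do the laws of $e_\tau$. Under these two conditions, Harris' theorem [18] says that $\mathbb Ef(e_{k\tau})$ converges for every measurable $f$ of at most quadratic growth.

The bitrate $R_d$ and the distortion $\Delta_d$ of $\check x$ therefore exist as limits. Summing (12) gives, for every $d>0$,
$$d^2R_d+\Delta_d\le d^2\gamma'+D',\qquad\gamma'=\frac\gamma{1-\varepsilon},\quad D'=\frac{D+\varepsilon}{1-\varepsilon}.\tag{13}$$

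We claim that some finite convex combination of the points $(R_d,\Delta_d)$ lies in the quadrant $\{R<\gamma'+\varepsilon,\ \Delta<D'+\varepsilon\}$. Otherwise, separation gives a nonzero $(p_1,p_2)\ge0$ with
$$p_1R_d+p_2\Delta_d\ge p_1(\gamma'+\varepsilon)+p_2(D'+\varepsilon)\quad\text{for all }d.$$
Since $R_d,\Delta_d\ge0$, we can increase $p_1$ and $p_2$ slightly and retain $p_1R_d+p_2\Delta_d>p_1\gamma'+p_2D'$ for all $d$. This contradicts (13) at $d^2=p_1/p_2$.

Use $U$ to draw $d$ once, with the weights of this convex combination. The conditional mean $\hat x$ is at least as accurate as $\check x$. Letting $\tau\to0$ finishes the proof. ∎

*Proof of Theorem 2.* Take $\Lambda$ from (8) and factor $G(\Lambda)=\sum_{i=1}^nc_ic_i^\top$. Then (11) holds with $\gamma=\sum_ic_i^\top\Lambda^{-1}c_i=2\mathcal I(D)$. ∎

*Proof of the upper bound in Theorem 3.* Take $\Lambda=(D/\sigma)B^{-1}$. Then $\operatorname{Tr}(\Lambda W)=D$ and $G(\Lambda)\preceq(1+2\eta)\sum_ic_ic_i^\top$. Thus (11) holds with $\gamma=(1+2\eta)\operatorname{Tr}\Lambda^{-1}=(1+2\eta)\sigma^2/D$. By (10), this is at most $2.1\,\mathcal I(D)$. ∎

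*Proof of the upper bound in (5).* If $L$ is below an absolute constant, the bound follows from Theorem 2 and (9). So assume that $L$ is large, and put $\varepsilon=(L/n)^{1/3}\le1$.

We first improve the conditioning of the matrix $\Lambda_0$ given by (8). With $\rho=1/(2\kappa^3)$, define
$$\Lambda_1=(1-\varepsilon)\Lambda_0+\varepsilon\rho I,\qquad\Lambda=(\Lambda_1^{-1}+\varepsilon I)^{-1},\qquad\bar G=G(\Lambda)+2\kappa\varepsilon\Lambda^2.$$
Since $G(\rho I)\succeq0$ and $\rho\operatorname{Tr}W\le D$, we have $G(\Lambda_1)\succeq0$ and $\operatorname{Tr}(\Lambda W)\le\operatorname{Tr}(\Lambda_1W)\le D$. Also $\bar G\succeq0$, because
$$\Lambda^{-1}\bar G\Lambda^{-1}=\Lambda^{-2}+A\Lambda^{-1}+\Lambda^{-1}A^\top+2\kappa\varepsilon I\ \succeq\ \Lambda_1^{-1}G(\Lambda_1)\Lambda_1^{-1}.$$

Let $H=\bar G^{1/2}\Lambda^{-1}\bar G^{1/2}$. Convexity of the trace of the inverse and the bound $\operatorname{Tr}\Lambda\le\kappa^2D$ give
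$$\operatorname{Tr}H=\operatorname{Tr}\Lambda_1^{-1}+2\operatorname{Tr}A+\varepsilon n+2\kappa\varepsilon\operatorname{Tr}\Lambda\le2\mathcal I(D)+O_\kappa(\varepsilon n).$$
Both $\|\Lambda\|$ and $\|\Lambda^{-1}\|$ are $O_\kappa(1/\varepsilon)$. Hence
$$\|H\|=\|\Lambda^{-1/2}\bar G\Lambda^{-1/2}\|\le\|\Lambda^{-1}\|+2\kappa\sqrt{\|\Lambda\|\|\Lambda^{-1}\|}+2\kappa\varepsilon\|\Lambda\|=O_\kappa(1/\varepsilon).$$
Since $L/\varepsilon=n\varepsilon^2$, these bounds and (9) yield
$$J:=\Big(\sqrt{\operatorname{Tr}H}+\sqrt{2L\|H\|}\Big)^2\le2\mathcal I(D)+O_\kappa(\varepsilon n).$$
By Gaussian concentration, the set $E=\{g:g^\top Hg\le J\}$ has standard Gaussian measure at least $1-e^{-L}$.

We now use the epsilon-net theorem for half-spaces [19, Theorem 10.2.4]. It provides an absolute constant $c_0\ge1$ with the following property. For any probability measure on $E$ and any $0<p\le1/2$, some set of at most $c_0np^{-1}\ln(1/p)$ points of $E$ meets every closed half-space of measure at least $p$.

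Apply this to the Gaussian measure conditioned on $E$, with $p=c_0Le^{-L}$. We obtain at most $ne^L=M$ points $g_i\in E$. Let $t=\sqrt{2L-4\ln L}$. The standard normal tail at $t$ is of order $L^{3/2}e^{-L}$, so it exceeds $p+e^{-L}$ for large $L$. Consequently $\max_ig_i^\top v\ge t\|v\|$ for every $v\in\mathbb R^n$.

Set $c_i=\bar G^{1/2}g_i$. Then $c_i^\top\Lambda^{-1}c_i\le J$ and $t^2e^\top\bar Ge\le\max_i(c_i^\top e)^2$. As $G(\Lambda)\preceq\bar G$, condition (11) holds with $\gamma=J/t^2$. Proposition 1 and (9) give the bound. ∎

### C. A converse that does not count timestamps

We divide time into windows and record only the set of pixels that fire in each window. Given these sets, the transcript can be regenerated from the listed pixels' observations, including the order and timing of all events. Only the entropy of the sets will enter the bound.

Fix an array and a protocol with $F,\Delta<\infty$, and write $e_t=x_t-\hat x_t$. Fix measurable versions of the decoder maps at the ticks. Between ticks, $\hat x_t=e^{A(t-k\tau)}\hat x_{k\tau}$.

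Choose $h>0$ and positive integers $N,m$, and put $T=mNh$. We will let $m\to\infty$. By averaging, there is $t_0\in[0,h]$ such that the times $t_j=t_0+jh$ satisfy
$$h\sum_{j=1}^{mN}\mathbb E\|e_{t_j}\|^2\le\int_0^{T+h}\mathbb E\|e_t\|^2dt.\tag{14}$$
For $1\le b\le m$, window $b$ is $(t_{(b-1)N},t_{bN}]$. Let $S_b$ be the set of pixels that fire in it, and let $S=(S_1,\dots,S_m)$.

For a deterministic sequence of sets $s=(s_1,\dots,s_m)$, define the *muted protocol* as follows. During window $b$, the packets of pixels outside $s_b$ are replaced by $\emptyset$, both at the decoder and in the feedback. All encoder and decoder maps are otherwise unchanged. Denote the resulting estimate and error by $\hat x^s$ and $e^s$. By induction over the ticks, $e^s=e$ on the event $\{S=s\}$.

For $n\times n$ matrices $K$ and $\Theta$, set
$$\xi^s=\int_{t_0}^{t_0+T}(Ke^s_t)^\top dw_t-\frac12\int_{t_0}^{t_0+T}\|Ke_t^s\|^2dt-\frac12\sum_{j=1}^{mN}\|\Theta e^s_{t_j}\|^2 .$$

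**Lemma 2.** *Suppose that, for constants $\psi$ and $\chi\ge0$,*
$$\ln\mathbb E\exp\xi^s\le-\psi T+\chi\sum_b|s_b|+O(1)\tag{15}$$
*uniformly in $m$ and $s$. Then for every $\nu\ge0$,*
$$(\nu+\chi)F\ge\psi-\frac{Me^{-\nu}}{Nh}-\frac{\|\Theta\|^2\Delta}{2h}-\limsup_{m\to\infty}\frac1{2T}\int_{t_0}^{t_0+T}\mathbb E\|Ke_t\|^2dt.\tag{16}$$

*Proof.* Define $\xi$ like $\xi^s$, with $e$ in place of $e^s$. By locality of the Itô integral, $\xi=\xi^s$ almost surely on $\{S=s\}$. When this event has positive probability, Jensen's inequality gives
$$\mathbb E[\xi\mid S=s]\le\ln\mathbb E\exp\xi^s-\ln\mathbb P[S=s].$$
Averaging over $s$ gives $\mathbb E\xi\le-\psi T+\chi\,\mathbb E\sum_b|S_b|+H(S)+O(1)$.

A Bernoulli variable with mean $p$ has entropy at most $\nu p+\ln(1+e^{-\nu})$. Summing over pixels and windows gives
$$H(S)\le\nu\,\mathbb E\sum_b|S_b|+mMe^{-\nu}.$$
Moreover $\mathbb E\sum_b|S_b|\le(F+o(1))T$. The stochastic integral in $\xi$ has mean zero, because $e$ is adapted and square integrable. Now apply (14), divide by $T$, and let $m\to\infty$. ∎

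To verify (15), we change measure. Let $\tilde{\mathbb P}$ have density equal to the exponential of the first two terms of $\xi^s$. This is a probability measure. Indeed, on each interval between ticks, conditionally on the past, $Ke^s$ is an affine functional of $w$ of linear growth, so Beneš's criterion applies [20, Corollary 3.5.16].

Under $\tilde{\mathbb P}$, the process $d\tilde w_t=dw_t-Ke^s_t\,dt$ is an $\mathcal F_t$-Brownian motion on $[t_0,t_0+T]$, and
$$\mathbb E\exp\xi^s=\tilde{\mathbb E}\exp\Big(-\frac12\sum_j\|\Theta e^s_{t_j}\|^2\Big).\tag{17}$$
From any deterministic time $t'\ge t_0$, we can split $x=z+v$, where
$$dz_t=(A+BK)z_t\,dt+B\,d\tilde w_t,\quad z_{t'}=0,\qquad\dot v_t=(A+BK)v_t-BK\hat x^s_t,\quad v_{t'}=x_{t'}.\tag{18}$$
Under $\tilde{\mathbb P}$, the process $z$ is Gaussian and independent of $\mathcal F_{t'}$.

Call a sample $c_i^\top z_{k\tau}$, with $k\tau>t'$, *available at time $t$* if pixel $i$ is unmuted at some tick in $[k\tau,t]$. Given $\mathcal F_{t'}$, the value $v_{k\tau}$ is determined by the packets before tick $k$. Induction over the ticks therefore shows that
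$$e_t^s=z_t-\hat z_t,\quad\text{where }\hat z_t=\hat x^s_t-v_t\text{ is a function of }\mathcal F_{t'}\text{ and the samples available at }t.\tag{19}$$
The index set of the available samples is deterministic. This allows us to apply the following Gaussian inequality.

**Lemma 3.** *Let $(y_j,o_j)_{j=1}^k$ be jointly Gaussian finite-dimensional vectors with $y_j\in\mathbb R^n$. Let $\hat y_j$ be any measurable function of $o_1,\dots,o_j$. Define the probes $\zeta_j=y_j+g_j$, where the $g_j$ are standard Gaussian vectors, independent of each other and of $(y,o)$. Then*
$$\mathbb E\exp\Big(-\frac12\sum_j\|y_j-\hat y_j\|^2\Big)\le\prod_j\det(I+\Sigma_j)^{-1/2},\qquad\Sigma_j=\operatorname{Cov}(y_j\mid o_{1:j},\zeta_{1:j-1}).$$

*Proof.* Delete every coordinate of $o$ that is an affine function of earlier coordinates. Then $(o,\zeta)$ has a positive continuous density $p$, and the left side equals
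$$(2\pi)^{nk/2}\int p(o,\hat y(o))\,do .$$
Factor $p$ in the order $o_1,\zeta_1,o_2,\zeta_2,\dots$. The factor for $\zeta_j$ is at most $(2\pi)^{-n/2}\det(I+\Sigma_j)^{-1/2}$. The remaining product is
$$\prod_jp\big(o_j\mid o_{1:j-1},\ \zeta_{1:j-1}=\hat y_{1:j-1}\big).$$
Since $\hat y_{1:j-1}$ depends only on $o_{1:j-1}$, integrating over $o_k,\dots,o_1$ in that order gives $1$. ∎

### D. Proof of Theorem 1

The changed dynamics expand log-volume at rate $\operatorname{Tr}(A+BK)$. We show that, within one window, the whole history of a pixel cancels only a bounded amount of this expansion. The result is an explicit converse for any source and any array.

**Proposition 2.** *Let $Z\succeq0$ and $\mu\ge0$ satisfy $K^\top K+ZA+A^\top Z\preceq\mu I$. Let $\omega>0$ be at least $\|B^{-1}(A+BK)B\|$. For every integer $N\ge1$, every protocol with finite distortion satisfies*
$$(L+9N^2)F\ge\operatorname{Tr}(A+BK)-\frac{\mu\Delta+\operatorname{Tr}(ZW)}2-\frac\omega N\Big(n+\frac n2\ln(1+2N)+\frac\omega2\|B^{-1}\|^2\Delta\Big).\tag{20}$$

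*Proof.* Take $h=1/\omega$, $q=\omega/N$ and $\Theta=\sqrt q\,B^{-1}$. Fix a window $b$ and use (18) with $t'$ its left endpoint. The process $\bar z=B^{-1}z$ has unit noise and drift matrix $\bar A=B^{-1}(A+BK)B$.

Apply Lemma 3 conditionally on $\mathcal F_{t'}$. The vectors $y_j=\sqrt q\,\bar z_{t_j}$ range over the $N$ probe times of the window, and $o_{1:j}$ consists of the samples available at $t_j$. These samples depend only on the projection of $\bar z$ onto the span of $\{Bc_i:i\in s_b\}$, whose dimension is $n_1\le|s_b|$. Conditioning on the entire past of this projection can only decrease $\Sigma_j$.

Write $\bar A$ in blocks for this span (index 1) and its orthogonal complement (index 2). Let $P_t$ be the covariance of the second component of $\bar z_t$, given the past of the first component and the probes up to time $t$. Then $P_{t'}=0$ and $\det(I+\Sigma_j)\ge\det(I+qP_{t_j-})$. Between probes, the Kalman–Bucy equation gives
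$$\dot P=\bar A_{22}P+P\bar A_{22}^\top+I-P\bar A_{12}^\top\bar A_{12}P.$$
At a probe, $P$ is replaced by $P(I+qP)^{-1}\preceq I/q$. Hence, throughout the window,
$$\|P_t\|\le e^2(1/q+h)\le15N/\omega .$$

Consider $\Phi=\ln\det(I+2\omega P)$, and put $Y=P+I/(2\omega)$. We have
$$\bar A_{22}P+P\bar A_{22}^\top+I\succeq\bar A_{22}Y+Y\bar A_{22}^\top,\qquad PY^{-1}P\preceq P.$$
Between probes, it follows that
$$\dot\Phi=\operatorname{Tr}(Y^{-1}\dot P)\ge2\operatorname{Tr}\bar A_{22}-\operatorname{Tr}(\bar A_{12}P\bar A_{12}^\top)\ge2\operatorname{Tr}\bar A-2n_1\omega-15n_1N\omega .$$
At a probe, $\Phi$ falls by at most $\ln\det(I+qP_{t_j-})$, as one checks on each eigenvalue. It starts at $0$, and after the last probe it is at most $n\ln(1+2N)$. The window has length $Nh=N/\omega$, so
$$\frac12\sum_j\ln\det(I+\Sigma_j)\ge Nh\operatorname{Tr}(A+BK)-9N^2|s_b|-\frac n2\ln(1+2N).$$
With the usual conventions for empty matrices, this includes $n_1=0$ and $n_1=n$.

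This bound is deterministic. Conditioning on successive windows in (17) therefore proves (15) with
$$\psi=\operatorname{Tr}(A+BK)-\frac{n\omega}{2N}\ln(1+2N),\qquad\chi=9N^2.$$

It remains to bound the last term of (16). The matrix $X_t=\mathbb E\,e_te_t^\top$ obeys $\dot X_t=AX_t+X_tA^\top+W$ between ticks. There,
$$\mathbb E\|Ke_t\|^2\le\mu\operatorname{Tr}X_t+\operatorname{Tr}(ZW)-\operatorname{Tr}(Z\dot X_t).$$
At ticks, $X_t$ can only decrease in the semidefinite order, because $\hat x$ is a conditional mean. Hence
$$\int_{t_0}^{t_0+T}\operatorname{Tr}(Z\dot X_t)\,dt\ge-\operatorname{Tr}(ZX_{t_0}).$$
The right side is bounded uniformly in $m$, since $X_{t_0}\preceq\operatorname{Cov}(x_{t_0})$ and $t_0\le h$. The limit superior in (16) is thus at most $(\mu\Delta+\operatorname{Tr}(ZW))/2$. Taking $\nu=L$ gives (20). ∎

*Completion of the proof of Theorem 1.* Take $(K_0,Z,\mu)$ from (7). Then
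$$\operatorname{Tr}(A+BK_0)-\tfrac12\big(\mu D+\operatorname{Tr}(ZW)\big)=\mathcal I(D).$$
By (7), (9) and regularity, $\mu=O_\kappa(1)$ and $\operatorname{Tr}Z=O_\kappa(n)$. Hence $\|K_0\|_F^2=\mu n-2\operatorname{Tr}(ZA)=O_\kappa(n)$.

For an integer $\lambda\ge1$, obtain $K$ from $K_0$ by setting all singular values above $\lambda$ to zero. Then $K^\top K\preceq K_0^\top K_0$, and
$$|\operatorname{Tr}B(K_0-K)|\le\kappa\|K_0\|_F^2/\lambda=O_\kappa(n/\lambda).$$
Apply Proposition 2 with $\omega=\kappa^3+\kappa\lambda$ and $N=\lambda^3$. The right side of (20) is continuous and decreasing in $\Delta$ and does not depend on the array. Therefore
$$(L+9\lambda^6)\,\mathcal E_M(D)\ge\mathcal I(D)-O_\kappa(n/\lambda).\tag{21}$$
The choice $\lambda=\lceil L^{1/7}\rceil$, together with (9), gives the lower bound in (5).

If $\mathcal I(D)\ge n/\kappa$, the asymptotic formula follows from (5). For the constant-factor statement, take $\lambda$ in (21) to be a large constant depending on $\kappa$. The matching upper bound is (5) when $L\ge1$ and Theorem 2 when $L<1$. ∎

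### E. Proof of the lower bound in Theorem 3

An ill-conditioned source has many time scales. We treat them together, so that the entropy of $S$ is paid only once.

Rotate coordinates so that $B=\operatorname{diag}(\sigma_1,\dots,\sigma_n)$. In Section IV-C, choose
$$K=-B^{-1}A,\qquad N=1,\qquad\beta=\frac\sigma{144D},\qquad h=\frac r{\beta\sigma},\qquad\Theta=\beta\sqrt h\,I .$$
With $t'=t_0$, equation (18) gives $z_t=B(\tilde w_t-\tilde w_{t_0})$. By (17), (19) and Lemma 3,
$$\ln\mathbb E\exp\xi^s\le-\frac12\sum_{b=1}^m\ln\det(I+\Sigma_b),\tag{22}$$
where $\Sigma_b$ is the covariance of $\Theta z_{t_b}$ given the samples available at $t_b$ and the earlier probes.

Let $p=\lceil\log_2(4n/r)\rceil$. For $0\le l<p$, define the group of modes
$$J_l=\{j\ge r:\ 2^{-l-1}<r\sigma_j/\sigma\le2^{-l}\}.$$
Every $j\ge r$ has $\sigma_j\le\sigma/r$, and $\sum_{j\ge r}\sigma_j\ge\sigma/2$. Those $j\ge r$ that lie in no group have $\sigma_j\le\sigma/(4n)$. Consequently
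$$\sum_{l<p}2^{-l}|J_l|\ge r/4.\tag{23}$$

Fix $b\ge2^p$. The matrix $I+\Sigma_b$ is the conditional covariance of the probe $\zeta_b$. Factor its determinant by successive conditioning over the groups. The coordinates outside the groups contribute a factor of at least $1$. To bound the factor for $J_l$ from below, condition additionally on:

- the path of $z$ and all probe noises up to time $t_{b-2^l}$;
- the paths and probe noises of all coordinates outside $J_l$;
- the Brownian bridges of the coordinates in $J_l$ over $[t_{b-2^l},t_b]$.

The only part of $z$ up to $t_b$ left undetermined by these data is the normalized increment $g\sim\mathcal N(0,I_{|J_l|})$ of the group over that interval. The squared coefficient of $g_j$ in $\Theta z_{t_b}$ is
$$\beta^2h\cdot\sigma_j^2\,2^lh=2^l(r\sigma_j/\sigma)^2\in(2^{-l}/4,\ 2^{-l}].$$
At earlier times the coefficient is smaller. The fewer than $2^l$ earlier probes in the interval therefore add at most $I$ to the precision matrix of $g$. They leave its covariance at least $I/2$.

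Given the bridges, all available samples of one pixel reveal at most one linear functional of $g$. Only pixels unmuted in the last $2^l$ windows reveal any. Conditioning on the available samples thus changes the covariance by a matrix of rank at most
$$k_{b,l}=\sum_{b-2^l<b'\le b}|s_{b'}|.$$
So at least $|J_l|-k_{b,l}$ eigenvalues of the conditional covariance of $(\Theta z_{t_b})_{J_l}$ are at least $2^{-l}/8$. Since $\ln(1+2^{-l}/8)\ge2^{-l}/9$, we obtain
$$\ln\det(I+\Sigma_b)\ge\frac19\sum_{l<p}2^{-l}\big(|J_l|-k_{b,l}\big).$$

For each $l$, we have $\sum_b2^{-l}k_{b,l}\le\sum_b|s_b|$. By (22) and (23), condition (15) holds with
$$\psi=\frac r{72h}=\frac{\beta\sigma}{72},\qquad\chi=\frac p{18}.$$
Lemma 2 with $\nu=\ln(144M/r)$ now gives
$$\Big(\nu+\frac p{18}\Big)F\ge\frac{\beta\sigma}{144}-\frac\Delta2\big(\beta^2+\|B^{-1}A\|^2\big).$$
Hence
$$\Big(\nu+\frac p{18}\Big)\mathcal E_C(D)\ge\frac{\sigma^2}{2D}\Big(\frac1{144^2}-\eta^2\Big).$$
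Finally, $\eta\le1/200$ and $\nu+p/18=O(\ln(2M/r))$. Together with (10), this proves (6). ∎

## V. Comparison with Known Schemes

### A. Independent components

Let $A=-aI$, $B=I$ and $D=n\delta$, with fixed $a\ge0$ and $\delta>0$ such that $2a\delta<1$. Then $\mathcal I(D)=n(1/(2\delta)-a)$. When $1\ll\ln(M/n)\ll n$, Theorem 1 gives
$$\mathcal L_M(n\delta)=(1+o(1))\,\frac{n}{\ln(M/n)}\Big(\frac1{2\delta}-a\Big).$$
For $a=0$, one optimal SOI code per coordinate uses $n/(6\delta)$ bits per second [3]. A redundant array saves the unbounded factor $(1+o(1))\frac13\ln(M/n)$, although the coordinates are independent. No protocol with $M$ pixels saves asymptotically more.

### B. A camera viewing a power-law scene

Let $C=I$ and $A=0$. Let $W$ have constant diagonal, and suppose $\sigma_j\asymp j^{-a}$ for a fixed $0\le a<1$. On a planar grid, $a=1/2$ corresponds to the inverse-square spatial power spectrum commonly used for natural images [21].

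Here $r\asymp n$, so the two bounds of Theorem 3 agree up to constants:
$$\mathcal L_I(D)\asymp\mathcal E_I(D)\asymp\mathcal I(D)\asymp n^{2-2a}/D.$$
A conventional event camera that encodes and decodes each pixel separately by SOI uses $n\operatorname{Tr}W/(6D)$ bits per second. This exceeds the optimum by a factor of order $\ln n$ when $a=1/2$, and of order $n^{2a-1}$ when $1/2<a<1$.

The network of Proposition 1 removes this loss using the same pixels, together with feedback. An event at pixel $i$ moves the shared estimate along the $i$th column of $W^{1/2}$, and so also corrects the pixels correlated with it.

## VI. Discussion and Future Work

Theorem 1 gives the information-distortion function of [1], [8] an operational meaning in event-based sensing. In the regime of that theorem, it is asymptotically the minimum number of events per second, multiplied by the logarithm of the redundancy $M/n$. Longer packets, finer timestamps and nonlinear inference from silence do not improve the leading term over a threshold network with a linear decoder.

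The converse relies on each pixel seeing a single linear functional, so it does not determine the single-encoder function of [1]. The error terms in (5) decay slowly, the constant in (6) is small, and we have not optimized either. The exact rate for bounded $M/n$ remains open.

Our encoders use broadcast feedback. The lower bounds continue to hold when pixels cannot hear one another, but we do not know how closely they can then be approached.

## References

[1] T. Cuvelier, R. Ogden, and T. Tanaka, "Minimum bitrate neuromorphic encoding for continuous-time Gauss-Markov processes," arXiv:2309.06504, 2023.

[2] K. J. Åström and B. Bernhardsson, "Comparison of Riemann and Lebesgue sampling for first order stochastic systems," *Proc. IEEE CDC*, 2002.

[3] N. Guo and V. Kostina, "Optimal causal rate-constrained sampling of the Wiener process," arXiv:1909.01317.

[4] N. Guo and V. Kostina, "Optimal causal rate-constrained sampling for a class of continuous Markov processes," arXiv:2002.01581.

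[5] K. Nar and T. Başar, "Sampling multidimensional Wiener processes," *Proc. IEEE CDC*, 2014.

[6] M. Thelander Andrén, B. Bernhardsson, A. Cervin, and K. Soltesz, "On event-based sampling for LQG-optimal control," arXiv:1703.10489.

[7] R. Ogden and T. Tanaka, "Rate-distortion achievability via event threshold quantizers for planar Wiener processes," *IEEE Control Systems Letters*.

[8] T. Tanaka, M. Skoglund, and V. Ugrinovskii, "Optimal sensor design and zero-delay source coding for continuous-time vector Gauss-Markov processes," arXiv:1709.03026.

[9] S. Li, T. Tanaka, and H. Kim, "Rate lower bounds for multi-sensor networked control and their application to decoder side information," arXiv:2607.04172.

[10] K. Adam, A. Scholefield, and M. Vetterli, "Asynchrony increases efficiency: Time encoding of videos and low-rank signals," arXiv:2104.14511.

[11] M. Boerlin, C. K. Machens, and S. Denève, "Predictive coding of dynamical variables in balanced spiking networks," *PLoS Computational Biology*, 2013.

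[12] N. Calaim, F. A. Dehmelt, P. J. Gonçalves, and C. K. Machens, "The geometry of robustness in spiking neural networks," *eLife*, 2022.

[13] M. Akçakaya and V. Tarokh, "A frame construction and a universal distortion bound for sparse representations," *IEEE Trans. Signal Processing*, 2008.

[14] N. Littlestone and M. Warmuth, "Relating data compression and learnability," technical report, 1986.

[15] D. Russo and J. Zou, "How much does your data exploration overfit? Controlling bias via information usage," *IEEE Trans. Information Theory*, 2020.

[16] G. N. Nair and R. J. Evans, "Stabilizability of stochastic linear systems with finite feedback data rates," *SIAM J. Control and Optimization*, 2004.

[17] P. Whittle, *Risk-Sensitive Optimal Control*. Wiley, 1990.

[18] M. Hairer and J. C. Mattingly, "Yet another look at Harris' ergodic theorem for Markov chains," in *Seminar on Stochastic Analysis, Random Fields and Applications VI*, 2011.

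[19] J. Matoušek, *Lectures on Discrete Geometry*. Springer, 2002.

[20] I. Karatzas and S. E. Shreve, *Brownian Motion and Stochastic Calculus*, 2nd ed. Springer, 1991.

[21] D. J. Field, "Relations between the statistics of natural images and the response properties of cortical cells," *J. Optical Society of America A*, 1987.
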